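# The Power Envelope for Testing Peer Effects in Wide Panels with Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much power a test for peer effects can have when neither the network nor the dependence among the errors is specified. The model is a linear panel with $n$ individuals, $T$ periods, two-way fixed effects and i.i.d. covariates, where $T\to\infty$ and $T/n\to0$. Let $s_n$ be the sum of squared effects of one individual's covariate on another's outcome. The minimax detection boundary is $s_n\asymp(n/T)^{3/2}$, and some stable networks of the largest possible order are undetectable when $T^3/n\to0$. On the boundary we find the exact power envelope. It depends on the errors only through Voiculescu's free Fisher information of their temporal spectrum. One explicit test attains the envelope for every spectrum. Its size exceeds the nominal level by at most $O(n^{-1/3})$ for every $T$, under arbitrary serial correlation, cross-sectional correlation and heteroskedasticity in own covariates.

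## 1 Introduction

Evidence of peer effects is convincing only if dependence among unobservables cannot explain it. Individuals who never interact may receive correlated shocks (Manski, 1993), and an individual's shocks are usually persistent (Bertrand, Duflo and Mullainathan, 2004). When the network is unknown, two questions follow. Can a test be made insensitive to both kinds of dependence? How much power can such a test retain?

We study these questions in the model
$$
y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+\beta x_{it}+\xi_i+\eta_t+\varepsilon_{it},\qquad i\le n,\quad t\le T, \tag{1.1}
$$
with the null hypothesis
$$
H_0:\quad A:=(\alpha_{ij})=0 .
$$
Write $H=(I-A)^{-1}$ and $\Gamma=H-I=(\gamma_{ij})$. The effect of $x_{jt}$ on $y_{it}$ is $\beta\gamma_{ij}$ for $i\neq j$, so we measure the alternative by
$$
s_n=\beta^2\sum_{i\ne j}\gamma_{ij}^2,\qquad h_n=s_n(T/n)^{3/2}.
$$
For stable networks, $s_n\asymp\|A\|_F^2$.

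Our starting point is Cai, Li and Guo (2026). Their Gram-matrix test is the first of the peer-covariate tests discussed below to allow any relative growth of $n$ and $T$. It requires errors that are conditionally independent over both indices. For $T\le n$, they prove consistency when $h_n\to\infty$, under further conditions on the row and column sums of $A$. They give no lower bound.

We solve the testing problem with dependent errors in wide panels, meaning $T\to\infty$ and $T/n\to0$. Let $\mu$ be the limiting eigenvalue distribution of the $T\times T$ error covariance matrix. If $h_n\to h$, the largest power that a valid level-$\alpha$ test can guarantee is
$$
\Phi\Big(h\sqrt{\mathcal I(\mu)/2}-z_{1-\alpha}\Big),\qquad 
\mathcal I(\mu)=\frac{4\pi^2}{3}\int p(x)^3\,dx . \tag{1.2}
$$
Here $p$ is the density of $\mu$, and $\mathcal I(\mu)=\infty$ if there is no density in $L^3$. This functional is the free Fisher information of Voiculescu (1993, 1998). We construct a test that attains (1.2) without knowledge of $\mu$.

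The closest other work is on testing without network data. Jung and Liu (2026) introduced peer-covariate instruments for this problem in long panels. Boot and Juodis (2026) allow serial dependence with fixed $T$ and independent individuals, and derive valid conditional critical values. Hounyo, Kao and Kim (2026) adjust a test of cross-sectional independence for stationary serial correlation. Their detection boundary concerns that particular statistic. To our knowledge, no bound over all tests was available for (1.1) with unknown error dependence.

A second strand concerns the limits of high-dimensional testing. Ingster, Tsybakov and Verzelen (2010) and Ramdas, Isenberg, Singh and Wasserman (2016) obtain detection boundaries with independent observations. Hoff (2016) shows that unknown column covariance obstructs tests of row covariance. Dobriban (2017) optimizes over spectral statistics in spiked models.

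Our test borrows two devices. The division into focal and auxiliary individuals comes from randomization tests of interference (Aronow, 2012; Athey, Eckles and Imbens, 2018). The smoothed Hilbert transform of the sample spectrum appears in covariance shrinkage (Stein, 1986; Ledoit and Wolf, 2022).

The proofs face two difficulties. The optimal weight is a singular function of a spectrum that must be estimated, and we control it through an exact algebraic identity. The least favorable network must have a zero diagonal, which is a nonlinear constraint on the reduced form. We impose it through a correction that is shown to be statistically invisible.

Section 2 defines the test, Section 3 states the main results, and Section 4 gives extensions. Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

Let $Y$, $X$ and $\mathcal E$ be the $n\times T$ matrices of outcomes, covariates and errors, with rows $y_i'$, $x_i'$ and $\varepsilon_i'$. The map $\operatorname{off}(\cdot)$ sets the diagonal of a matrix to zero. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. For a function $f$, write $f^{[1]}(x,y)=\{f(x)-f(y)\}/(x-y)$, with value $f'(x)$ at $x=y$.

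### 2.1 The Gram statistic under serial correlation

Apart from residualization, the numerator of Cai, Li and Guo (2026) is
$$
\sum_j x_j'\operatorname{off}\Big(\sum_{i\ne j}\varepsilon_i\varepsilon_i'\Big)x_j .
$$
Suppose the covariates are i.i.d. with mean zero and unit variance, and the errors are independent of them with temporal covariance $\Omega$. The variance of this sum is then at least $2n(n-1)^2\|\operatorname{off}\Omega\|_F^2$. For autoregressive errors this has order $n^3T$, whereas the variance under independent errors has order $n^2T^2$. In a wide panel, serial correlation is therefore the dominant source of noise.

### 2.2 Spectral weighting

The following calculation is only motivation. Omitted peer covariates leave a small copy of the fluctuation $\Delta\approx X'X-nI$ in the temporal covariance $S$ of the residuals. For a function $f$, the statistic $\operatorname{tr}\{f(S)\Delta\}$ then has approximate
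$$
\text{drift }\ \frac{s_nT^2}{n}\iint f^{[1]}\,d\mu\,d\mu
\qquad\text{and variance at most }\ 2nT\int f^2\,d\mu . \tag{2.1}
$$
The Gram statistic corresponds to a linear $f$. The ratio of drift to standard deviation is largest when $f$ is the Hilbert transform of $\mu$, and it then equals $h_n\sqrt{\mathcal I(\mu)/2}$.

### 2.3 The test

Set $\kappa=1/\log(8+\min\{T,n/T\})$. Independently of the data and of one another, individuals enter a focal set $\mathcal F$ with probability $\kappa$. Let $m=|\mathcal F|$ and $n_a=n-m$. Let $J$ be the $m\times n$ matrix that selects the focal rows and demeans them, and let $M=I_T-T^{-1}\mathbf 1\mathbf 1'$.

From the focal individuals, compute
$$
\hat\beta=\frac{\langle JXM,JYM\rangle}{\|JXM\|_F^2},\qquad U=J(Y-\hat\beta X)M,\qquad S=U'U/m .
$$
With $\lambda_1,\dots,\lambda_T$ the eigenvalues of $S$, define
$$
\hat f(x)=\frac2T\sum_{k=1}^T(1-\kappa^3\lambda_k)_+\,\frac{x-\lambda_k}{(x-\lambda_k)^2+\kappa^2},\qquad F=\operatorname{off}\hat f(S).
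$$
The factor $(1-\kappa^3\lambda_k)_+$ discards very large eigenvalues, such as those produced by common factors.

From the remaining individuals, use only the covariates:
$$
D_j=\operatorname{off}(x_jx_j'),\qquad \Delta=\sum_{j\notin\mathcal F}D_j,\qquad \hat\sigma^2=\frac1{n_aT}\sum_{j\notin\mathcal F}|x_j|^2 .
$$
The test rejects when
$$
\operatorname{tr}(F\Delta)>z_{1-\alpha}\,\hat\sigma^2\sqrt{2n_a}\,\|F\|_F . \tag{2.2}
$$
If any of these quantities is undefined, we set $F=0$ and do not reject.

## 3 Theory

### 3.1 Under the null

**Assumption 1.** The $x_{it}$ are i.i.d. with mean zero, variance one and sub-Gaussian norm at most $C$.

**Assumption 2.** $\varepsilon_i=\psi_i(x_i,\zeta)$ for measurable maps $\psi_i$ and a random element $\zeta$ independent of $X$.

Assumption 2 only excludes dependence of one individual's errors on other individuals' covariates. It permits unit roots, common factors, spatial correlation, heterogeneous slopes and errors of the form $\sigma(x_{it})e_{it}$. The errors need no moments, and the fixed effects are unrestricted.

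**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2, for all $n,T\ge2$,*
$$
\big|\Pr(\text{reject})-\alpha\Pr(F\ne0)\big|\le C'\{n^{-1/2}+(nT)^{-1/3}\},
$$
*where $C'$ depends only on $C$ and $\alpha$.*

### 3.2 Under the alternative

**Assumption 3.** $A$ is deterministic with zero diagonal, and $\|A\|\le\rho$ for a constant $\rho<1$. The slope $\beta\ne0$ is fixed.

**Assumption 4.** $\mathbf 1\eta'+\mathcal E=L+\mathcal E_0$, where $(L,\mathcal E_0)$ is independent of $X$. The matrix $L$ has bounded rank, and $\|L\|_F^2=O_p(nT)$. The entries of $\mathcal E_0$ have mean zero and bounded fourth moments, and $\|\operatorname{Var}(\operatorname{vec}\mathcal E_0)\|\le C$.

Assumption 4 allows weak dependence of any form in both dimensions, together with strong factors. We say that the errors have *limiting spectrum* $\mu$ if the eigenvalue distribution of $\mathcal E_0'\mathcal E_0/n$ converges weakly in probability to a nonrandom law $\mu$.

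**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, with $T\to\infty$ and $T/n\to0$.*

*(a) If $h_n\to\infty$, the power of (2.2) tends to one.*

*(b) If $T^3/n\to\infty$, $h_n\to h\in(0,\infty)$ and the errors have limiting spectrum $\mu$, then*
$$
\liminf\Pr(\text{reject})\ge\Phi\big(h\sqrt{\mathcal I(\mu)/2}-z_{1-\alpha}\big).
$$

Part (a) reaches the wide-panel rate of Cai, Li and Guo (2026) with dependent errors. It needs no condition on row or column sums, including the dispersion of row sums through which time effects enter their result.

### 3.3 The power envelope

Fix $0<a<b$. For the converse, let the covariates be standard normal and the fixed effects zero. Call a sequence of tests *valid* if its asymptotic level is at most $\alpha$, uniformly over slopes and over errors $\varepsilon_i$ that are i.i.d. $N(0,\Omega)$, independent of $X$, with $aI\le\Omega\le bI$. This requirement is much weaker than the guarantee in Theorem 1.

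**Theorem 3.** *Let $T/n\to0$ and $T^3/n\to\infty$. Fix $\beta\neq0$, $h\in(0,\infty)$ and a law $\mu$ on $[a,b]$ with $\mathcal I(\mu)<\infty$. For every valid sequence of tests there are networks and Gaussian errors satisfying Assumptions 3 and 4, with $h_n\to h$, $\|A\|\to0$ and limiting spectrum $\mu$, along which*
$$
\limsup\Pr(\text{reject})\le\Phi\big(h\sqrt{\mathcal I(\mu)/2}-z_{1-\alpha}\big).
$$
*If $T/n^{3/5}\to\infty$, the networks can be chosen with $\|A\|_1\vee\|A\|_\infty\to0$.*

Theorems 1–3 establish (1.2). The last statement shows that, for $n^{3/5}\ll T\ll n$, the same envelope holds under the usual bounds on row and column sums.

By Hölder's inequality, $\int p^3\ge(b-a)^{-2}$ for densities on $[a,b]$, with equality for the uniform law. This gives the minimax constant.

**Corollary 1.** *In the setting of Theorem 3, the largest power that a valid test can guarantee over all limiting spectra supported in $[a,b]$ is*
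$$
\Phi\Big(\sqrt{\tfrac23}\,\frac{\pi h}{b-a}-z_{1-\alpha}\Big),
$$
*and the test (2.2) guarantees it.*

**Remark 1 (Gain from spectral weighting).** For a centered linear weight, the ratio in (2.1) is $h/\sqrt{2\operatorname{Var}(\mu)}$. The free Cramér–Rao inequality gives $\mathcal I(\mu)\operatorname{Var}(\mu)\ge1$, with equality only for semicircle laws (Voiculescu, 1998).

The gain can be infinite. Suppose individuals have i.i.d. stationary Gaussian error series with a twice continuously differentiable spectral density. By Szegő's theorem, $\mu$ puts mass at least $c\,u^{1/2}$ within distance $u$ of its lower endpoint. A density in $L^3$ allows at most $Cu^{2/3}$. Hence $\mathcal I(\mu)=\infty$, and (2.2) is consistent at every $h>0$.

**Remark 2 (Scope).** The envelope is a worst case over networks and over the eigenvectors of $\Omega$. Prior knowledge of either can permit greater power.

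## 4 Extensions

### 4.1 Errors that are independent across individuals

The alternatives in Theorem 3 use a cross-sectional error correlation that vanishes in operator norm. Serial correlation alone already forces the same rate.

**Theorem 4.** *Let the covariates be standard normal, the fixed effects zero and $\beta\ne0$ fixed, with $T\to\infty$ and $T/n\to0$. Consider tests of asymptotic level $\alpha$ uniformly over independent errors $\varepsilon_i\sim N(0,\Omega_i)$, independent of $X$, with $aI\le\Omega_i\le bI$. There is $c>0$ such that the following holds. If $0<s_n^*\le cn$ and $s_n^*(T/n)^{3/2}\to0$, then every such test has limiting power at most $\alpha$ against some networks with $\|A\|\le1/2$ and $s_n/s_n^*\to1$, with errors in the same class.*

Stability implies $s_n=O(n)$. When $T^3/n\to0$, we may take $s_n^*=cn$, so even networks of the largest possible order can be undetectable.

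### 4.2 Dependent and multiple covariates

Suppose $X=\tilde X\Psi$ for a known invertible $T\times T$ matrix $\Psi$, with $\tilde X$ satisfying Assumption 1. Multiply the model on the right by $\Psi^{-1}$, and let $M$ project orthogonally to $(\Psi^{-1})'\mathbf 1$. The proofs use only that $M$ is an orthogonal projection of rank $T-1$. All results therefore apply, with the assumptions and $\mu$ referring to the filtered errors.

Suppose instead that the $x_{it}$ are i.i.d. centered sub-Gaussian vectors of fixed dimension, with nonsingular covariance $\Sigma_x$. Use the focal within estimator $\hat\beta$, and replace $x_{jt}$ by $x_{jt}'\hat\beta$ in $\Delta$ and $\hat\sigma^2$. The upper bound on size and Theorems 2–4 continue to hold with $s_n=\beta'\Sigma_x\beta\sum_{i\ne j}\gamma_{ij}^2$; see Section A.6.

## 5 Concluding remarks

In wide panels, the cost of not knowing the error dependence is summarized by one number, the free Fisher information of the error spectrum. A single test pays exactly this cost and controls size under essentially arbitrary errors.

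Several questions remain open. The serial dependence of the covariates is taken as known. The power results require errors independent of the covariates, although the size result does not. We do not determine the envelope when $T\gtrsim n$, or under bounded row sums when $T\lesssim n^{3/5}$. Finally, $\kappa$ decreases logarithmically, so power may approach the envelope slowly. We report no simulations.

## Appendix: Proofs and technical lemmas

### A.1 Proof of Theorem 1

Condition on $\mathcal F$, $\zeta$ and the focal covariates. Under $H_0$ this fixes $F$, because $J(\xi\mathbf 1'+\mathbf 1\eta')M=0$. The variables $x_j'Fx_j$, $j\notin\mathcal F$, are then i.i.d. with mean zero and variance $2\|F\|_F^2$. By the Hanson–Wright inequality, their third absolute moment is at most $C\|F\|_F^3$.

On $\{F\ne0\}$, the Berry–Esseen theorem gives a normal approximation with error $Cn_a^{-1/2}$. Also $\Pr(n_a<n/4)\le e^{-n/8}$, and $\Pr(|\hat\sigma^2-1|>u\mid\mathcal F)\le C/(n_aTu^2)$. Take $u=(nT)^{-1/3}$. ∎

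### A.2 An identity for the smoothed Hilbert transform

Let $k_\kappa(x)=x/(x^2+\kappa^2)$ and $l_\kappa(x)=\kappa/(x^2+\kappa^2)$. For a measure $\nu$ of mass at most one, put $f_\nu=2k_\kappa*\nu$ and
$$
\mathcal I_\kappa(\nu)=4\kappa\iiint l_\kappa(x-y)\,l_\kappa(y-w)\,l_\kappa(w-x)\,d\nu(x)\,d\nu(y)\,d\nu(w).
$$

**Lemma 1.** *(i) $\;2\iint f_\nu^{[1]}\,d\nu\,d\nu=\int f_\nu^2\,d\nu+\mathcal I_\kappa(\nu)$.*

*(ii) If $\nu_n\to\mu$ vaguely and $\kappa_n\to0$, then $\liminf\mathcal I_{\kappa_n}(\nu_n)\ge\mathcal I(\mu)$.*

*Proof.* (i) We have $(x-i\kappa)^{-1}=k_\kappa(x)+il_\kappa(x)$, and the divided difference of $(x-z)^{-1}$ is $-(x-z)^{-1}(y-z)^{-1}$. Therefore
$$
2\iint f_\nu^{[1]}d\nu^2-\int f_\nu^2d\nu
=4\iiint\{l_\kappa(x-w)l_\kappa(y-w)-2k_\kappa(x-w)k_\kappa(y-w)\}\,d\nu^3 .
$$
Let $(u_1,u_2,u_3)=(x-y,\,y-w,\,w-x)$, and put $\Sigma=\sum u_j^2$ and $\Upsilon=\prod(u_j^2+\kappa^2)$. Sum the integrand over cyclic permutations of $(x,y,w)$. The $l_\kappa$ products sum to $\kappa^2(3\kappa^2+\Sigma)/\Upsilon$. Since $\sum u_j=0$, the $k_\kappa$ products sum to $\kappa^2\Sigma/(2\Upsilon)$. The right side is thus $4\kappa^4\iiint\Upsilon^{-1}d\nu^3=\mathcal I_\kappa(\nu)$.

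(ii) The kernel $l_\kappa$ is positive definite, so $l_\kappa(x-y)=\langle e_x,e_y\rangle$ in some Hilbert space. Then $\mathcal I_\kappa(\nu)=4\kappa\operatorname{tr}(\int e_x\otimes e_x\,d\nu)^3$, which is convex in $\nu$. It is also translation invariant. Hence $\mathcal I_\kappa(\nu)\ge\mathcal I_\kappa(\nu*\varphi)$ for any smooth, compactly supported probability density $\varphi$.

The densities $p_n=\nu_n*\varphi$ converge locally uniformly to $\mu*\varphi$, and
$$
\mathcal I_{\kappa_n}(p_n)=4\iiint\frac{p_n(x)\,p_n(x+\kappa_nu)\,p_n(x+\kappa_nv)}{(1+u^2)(1+v^2)\{1+(u-v)^2\}}\,dx\,du\,dv .
$$
The reciprocal of the denominator integrates to $\pi^2/3$ over $(u,v)$, by the convolution rule for Cauchy densities. Fatou's lemma gives $\liminf\mathcal I_{\kappa_n}(\nu_n)\ge\mathcal I(\mu*\varphi)$. Let $\varphi$ shrink to a point mass and use weak lower semicontinuity of the $L^3$ norm. ∎

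### A.3 Proof of Theorem 2

Write $u_n\lesssim v_n$ if $u_n=O_p(\kappa^{-C}v_n)$ for some constant $C$. Put
$$
\epsilon_n=\max\{T^{-1},T/n\}^{1/2},\qquad \Lambda=\sqrt{nT}+T^2s_n/n=\sqrt{nT}\,(1+h_n).
$$
Then $\kappa^{-C}\epsilon_n\to0$ for every $C$, and $s_n\ge c(n/T)^{3/2}$. Also $m/(\kappa n)$ and $n_a/n$ tend to one in probability. Theorem 4.6.1 of Vershynin (2018) gives $\|X\|=O_p(\sqrt n)$ and $\|\Delta\|=O_p(\sqrt{nT})$.

**Step 1: the signal.** Let $\beta_*$ minimize $\|J(\beta H-\beta_*I)\|_F$, and define
$$
B=m^{-1/2}J(\beta H-\beta_*I),\qquad r^2=\|B\|_F^2,\qquad r_a^2=\sum_{j\notin\mathcal F}|Be_j|^2 .
$$
Then $\operatorname{tr}(J'B)=0$ and $\|B\|^2\lesssim1/n$. From $\Gamma=A+A\Gamma$ we get $\gamma_{ii}^2\le\sum_{j\ne i}\gamma_{ji}^2$, so $\beta^2\|\Gamma\|_F^2\le2s_n$. Let $\Gamma_{\mathcal F}$ consist of the focal rows of $\Gamma$. Then $mr^2\le\beta^2\|\Gamma_{\mathcal F}\|_F^2$, and this bound has mean at most $2\kappa s_n$.

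Next, $mr_a^2=\beta^2\sum_{i\in\mathcal F,\,j\notin\mathcal F}\gamma_{ij}^2+O(1)$, where the error comes from demeaning. The leading term has mean $\kappa(1-\kappa)s_n$ and, by the Efron–Stein inequality, variance $O(s_n)$. Thus
$$
r^2=O_p(s_n/n)=O_p(1),\qquad r_a^2=\{1+o_p(1)\}\,s_n/n. \tag{A.1}
$$

**Step 2: perturbation bounds.** Let $W=m^{-1/2}JH(\mathcal E_0+L)M=W_0+W_1$, where $W_1$ is the part involving $L$. Assumption 4 gives
$$
\|W_0\|_F^2=O_p(T),\qquad \|W\|_F^2\lesssim T,\qquad \|B'W_0\|_F^2\lesssim Tr^2/n .
$$
Put $S_0=W'W+r^2M$ and $R=(I+S_0)^{-1/2}$, so that $\|WR\|\le1$. On the kernel of $W_1R$, which has bounded codimension, $WR$ equals $W_0R$. Hence
$$
\|B'WR\|_F^2\le C\|B\|^2+\|B'W_0\|_F^2\lesssim(1+Tr^2)/n. \tag{A.2}
$$

From now on, moments are conditional on $(\mathcal F,L,\mathcal E_0)$. For fixed matrices $K_1$ and $K_2$,
$$
\mathbb E\|X'K_1\|_F^2=T\|K_1\|_F^2,\qquad \mathbb E\|X'K_2X-\operatorname{tr}(K_2)I\|_F^2\le CT^2\|K_2\|_F^2 . \tag{A.3}
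$$
Let $\delta=\hat\beta-\beta_*=\sqrt m\,\langle JXM,W+BXM\rangle/\|JXM\|_F^2$. The inner product has mean zero, because $\operatorname{tr}(J'B)=0$, and variance $\lesssim T$. The denominator is $mT\{1+o_p(1)\}$. So $\delta\lesssim(nT)^{-1/2}$.

We have $U/\sqrt m=W+\Theta$ with $\Theta=BXM-\delta m^{-1/2}JXM$, and $\|\Theta\|\lesssim1$. Since $W'W\le2S+2\Theta'\Theta$,
$$
\|R^{-1}(I+S)^{-1/2}\|\lesssim1. \tag{A.4}
$$
With $K=B'B$, decompose $N=S-S_0$ as $N_1+N_2+N_3$, where
$$
N_1=MX'B'W+W'BXM,\qquad N_2=M(X'KX-r^2I)M,
$$
and $N_3$ collects the terms containing $\delta$. Note that $\|K\|_F^2\lesssim r^2/n$. By (A.3), both $\|X'J'WR\|_F$ and $\|X'J'BX\|_F$ are $\lesssim T$. Together with (A.2) and (A.3), this yields
$$
\|RN_3R\|_F\lesssim\sqrt T/n,\qquad \|RNR\|_F^2\lesssim T(1+Tr^2)/n. \tag{A.5}
$$

Let $\hat\mu$ and $\mu_0$ be the eigenvalue distributions of $S$ and $S_0$. By (A.4), $\|(I+S)^{-1}-(I+S_0)^{-1}\|_F\lesssim\|RNR\|_F$. The Hoffman–Wielandt inequality then gives, simultaneously for all Lipschitz $g$,
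$$
\Big|\int g\,d(\hat\mu-\mu_0)\Big|\lesssim\epsilon_n\sup_{\lambda\ge0}(1+\lambda)^2|g'(\lambda)| . \tag{A.6}
$$

**Step 3: the resolvent.** Let $\mathcal D$ be the set of complex $z$ within distance $\kappa/2$ of the segment $i\kappa+[0,\kappa^{-3}]$. Put $Q=(S-z)^{-1}$ and $Q_0=(S_0-z)^{-1}$. Uniformly on $\mathcal D$, we have $\|Q_0R^{-1}\|\lesssim1$ and, by (A.4), $\|R^{-1}QR^{-1}\|\lesssim1$. Expand
$$
Q=Q_0-Q_0NQ_0+Q_0NQNQ_0 .
$$
By (A.5), uniformly on $\mathcal D$,
$$
|\operatorname{tr}(Q_0NQNQ_0\Delta)|+|\operatorname{tr}(Q_0N_3Q_0\Delta)|\lesssim\big(\|RNR\|_F^2+\sqrt T\,\|RN_3R\|_F\big)\|\Delta\|\lesssim\epsilon_n\Lambda .
$$

For the other two terms, fix $z$ and let $P=Q_0M$. This matrix is symmetric because $M$ commutes with $S_0$. We use
$$
\mathbb ED_j=0,\qquad \mathbb E(x_{jt}D_j)=0,\qquad \mathbb ED_j^2=(T-1)I,\qquad \|D_j\|\le|x_j|^2 .
$$
We also use that terms centered in each row on which they depend are uncorrelated, unless they depend on the same set of rows.

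Let $c_i'$ be row $i$ of $B'WQ_0$. Then
$$
\operatorname{tr}(Q_0N_1Q_0\Delta)=2\sum_i\sum_{j\notin\mathcal F}c_i'D_jPx_i .
$$
Every term is centered in each of its rows. Its second moment is $\lesssim T|c_i|^2$ if $i\ne j$, and $\lesssim T^2|c_i|^2$ if $i=j$. By (A.2), the sum has second moment $\lesssim T+T^2r^2$.

Similarly,
$$
\operatorname{tr}(Q_0N_2Q_0\Delta)=\sum_{i,k}\sum_{j\notin\mathcal F}K_{ik}\operatorname{tr}\{(x_ix_k'-1_{\{i=k\}}I)PD_jP\}.
$$
There are three kinds of terms.

- If $j\notin\{i,k\}$, the term is centered in each row and has second moment $\lesssim K_{ik}^2T^2$.
- If $i\ne k$ and $j\in\{i,k\}$, it is centered in each row and has second moment $\lesssim K_{ik}^2T^3$.
- If $i=k=j$, the terms are independent, with second moment $\lesssim K_{jj}^2T^4$ and mean
$$
K_{jj}\sum_{s\ne t}(P_{ss}P_{tt}+P_{st}^2)=K_{jj}\{(\operatorname{tr}Q_0)^2+O(\kappa^{-2}T)\}.
$$

The total variance is $\lesssim(nT^2+T^4)\|K\|_F^2\lesssim T^2r^2+T^4r^2/n$. By (A.1), $T^2r^2\lesssim\Lambda$ and $T^4r^2/n\lesssim\Lambda^2/s_n$. Since $\sum_{j\notin\mathcal F}K_{jj}=r_a^2$, the function
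$$
\operatorname{tr}\{Q_0(N_1+N_2)Q_0\Delta\}-r_a^2(\operatorname{tr}Q_0)^2
$$
has $L^2$ norm $\lesssim\epsilon_n\Lambda$ at each $z\in\mathcal D$, with a bound that is uniform in $z$. Likewise, $\operatorname{tr}(Q_0\Delta)$ has $L^2$ norm $\lesssim\sqrt{nT}$.

Both functions are analytic. By Cauchy's formula, their values and derivatives on the segment are bounded by $C\kappa^{-3}$ times the integral of their modulus over $\mathcal D$. The same bounds therefore hold for the suprema on the segment. Uniformly there,
$$
\operatorname{tr}(Q\Delta)-\{\operatorname{tr}(Q_0\Delta)-r_a^2(\operatorname{tr}Q_0)^2\}\lesssim\epsilon_n\Lambda . \tag{A.7}
$$

**Step 4: the statistic.** Let $\chi(\lambda)=(1-\kappa^3\lambda)_+$ and $\nu=\chi\mu_0$. Define
$$
F_0=\operatorname{off}f_\nu(S_0),\qquad v=\|F_0\|_F/\sqrt T,\qquad \mathfrak d=\iint f_\nu^{[1]}\,d\mu_0\,d\mu_0 .
$$
None of these depends on $X$. Note that $\hat f(S)=2\operatorname{Re}\int Q(\lambda+i\kappa)\chi(\lambda)\,d\hat\mu(\lambda)$. Integrate (A.7) against $\chi\hat\mu$, and then replace $\hat\mu$ by $\mu_0$ using (A.6). This gives
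$$
\operatorname{tr}(F\Delta)=\operatorname{tr}(F_0\Delta)+r_a^2T^2\mathfrak d+o_p(\Lambda).
$$
The identity $Q-Q_0=-QNQ_0$, with (A.5) and (A.6), gives $\|F-F_0\|_F\lesssim\epsilon_n\sqrt T$. Also $v\le\kappa^{-1}$ and $\hat\sigma^2-1=O_p((nT)^{-1/2})$.

After division by $\sqrt{2n_aT}$, the rejection event becomes
$$
v(Z_n-z_{1-\alpha})+\{1+o_p(1)\}\,h_n\mathfrak d/\sqrt2>o_p(1+h_n). \tag{A.8}
$$
Here $Z_n=\operatorname{tr}(F_0\Delta)/(\sqrt{2n_a}\|F_0\|_F)$, which is asymptotically standard normal by the argument of Section A.1. If $F_0=0$, take $Z_n$ to be an independent standard normal variable.

**Step 5: conclusion.** Since $W_1$ has bounded rank, the mass of $\mu_0-\nu$ is at most
$$
\kappa^3(\|W_0\|_F^2/T+r^2)+C/T=O_p(\kappa^3).
$$
Moreover $|f_\nu^{[1]}|\le2\kappa^{-2}$, $f_\nu^2\le\kappa^{-2}$ and $v^2\le\int f_\nu^2d\mu_0$. Lemma 1(i) now gives
$$
2\mathfrak d\ge v^2+\mathcal I_\kappa(\nu)-o_p(1). \tag{A.9}
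$$

For (a), the bounds on $W_0$ and $r$ show that $\nu$ is tight in probability, with mass tending to one. By Lemma 1(ii) and vague compactness, $\mathcal I_\kappa(\nu)$ is bounded away from zero in probability. So is $\mathfrak d/(1+v)$, by (A.9). As $h_n\to\infty$, the event (A.8) has probability tending to one.

For (b), we have $s_n/n\to0$, so $r\to0$ in probability. Up to a matrix of bounded rank, $W$ equals the focal rows of $m^{-1/2}\mathcal E_0$ plus $m^{-1/2}\Gamma_{\mathcal F}\mathcal E_0$. The latter has squared Frobenius norm $O_p(Ts_n/n)=o_p(T)$. Writing $\varepsilon_{0i}'$ for the rows of $\mathcal E_0$, unconditionally
$$
\mathbb E\Big\|\frac1{\kappa n}\sum_{i\in\mathcal F}\varepsilon_{0i}\varepsilon_{0i}'-\frac1n\mathcal E_0'\mathcal E_0\Big\|_F^2\le\frac{CT^2}{\kappa n}=o(T).
$$
Interlacing and the Hoffman–Wielandt inequality show that $\mu_0$, and hence $\nu$, converges to $\mu$ in probability.

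Fix $0<i_0<i_1<\mathcal I(\mu)$. By Lemma 1(ii) and (A.9), there is $c>0$ such that, with probability tending to one,
$$
\mathfrak d\ge(v^2+i_1)/2+c\ge v\sqrt{i_1}+c .
$$
Outside an event of vanishing probability, (A.8) therefore holds whenever $Z_n\ge z_{1-\alpha}-h\sqrt{i_0/2}$. Let $i_0\uparrow\mathcal I(\mu)$. ∎

### A.4 Least favorable priors

In this section $X$ is standard Gaussian. Call $\mu$ *regular* if its density is $q(x)\sqrt{(b'-x)(x-a')}$ on an interval $[a',b']\subset(a,b)$, where $q$ is a polynomial that is positive on $\mathbb R$.

Regular densities are $L^3$-dense among the $L^3$ densities on $[a,b]$. To see this, first approximate by a continuous density with compact support in some $(a',b')$. Divide by the square-root factor, approximate the result uniformly by a squared polynomial plus a small constant, and renormalize.

**Lemma 2.** *Let $\mu$ be regular, with $T\to\infty$ and $T\le n$. There is a random symmetric matrix $\Omega$, independent of $X$, whose eigenvalue distribution converges to $\mu$ and whose extreme eigenvalues converge to $a'$ and $b'$, in probability. It has the following property. Let $\Xi=(X'X-nI)/\sqrt n$ and $\theta T^{3/2}\to h\in[0,\infty)$. Any test with asymptotic level $\alpha$ under the law of $(X,\Omega)$ has limiting power at most $\Phi(h\sqrt{\mathcal I(\mu)/2}-z_{1-\alpha})$ under the law of $(X,\Omega+\theta\Xi)$.*

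*Proof.* Let $g(z)=\int(z-y)^{-1}d\mu(y)$, and take the branch of $\sqrt{(z-a')(z-b')}$ that behaves like $z$ at infinity. The function
$$
g(z)+\pi q(z)\sqrt{(z-a')(z-b')}
$$
has no jump across $[a',b']$ and grows polynomially. It is therefore a real polynomial, which we call $V'/2$. The polynomial $V$ has even degree and a positive leading coefficient. Since $q>0$, the function $V(x)/2-\int\log|x-y|\,d\mu(y)$ is constant on $[a',b']$ and strictly larger elsewhere.

Give $\Omega$ the density proportional to $\exp\{-\tfrac T2\operatorname{tr}V(\Omega)\}$ on real symmetric matrices. Under exactly these conditions on $V$, Theorem 1.1 and Proposition 2.1 of Borot and Guionnet (2013) give convergence of the eigenvalue distribution to $\mu$ and of the extreme eigenvalues to $a'$ and $b'$.

On the support, $g(x+i0)=V'(x)/2-i\pi p(x)$. Contour integration gives $\operatorname{Im}\int g(x+i0)^3dx=0$. Also $V'(x)=2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\mu(y)$ there. These two facts yield
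$$
\int V'^2\,d\mu=\mathcal I(\mu)=\iint(V')^{[1]}\,d\mu\,d\mu . \tag{A.10}
$$

The log likelihood ratio is $-\frac T2\{\operatorname{tr}V(\Omega-\theta\Xi)-\operatorname{tr}V(\Omega)\}$. Under the first law, $\|\Xi\|=O_p(\sqrt T)$. In the eigenbasis of $\Omega$, the log likelihood ratio therefore equals
$$
\frac{T\theta}2\operatorname{tr}\{V'(\Omega)\Xi\}-\frac{T\theta^2}4\sum_{k,l}(V')^{[1]}(\lambda_k,\lambda_l)\,\Xi_{kl}^2+O_p(\theta^3T^{7/2}),
$$
where $\lambda_k$ are the eigenvalues of $\Omega$. The remainder is $O_p(1/T)$, and the change of basis does not alter the law of $\Xi$.

Given $\Omega$, the first term is a centered sum of $n$ i.i.d. Gaussian quadratic forms. By (A.10), it converges to $N(0,h^2\mathcal I(\mu)/2)$.

For the second term, $\mathbb E\Xi_{kl}^2=1+1_{\{k=l\}}$, fourth moments are bounded, and entries with disjoint indices are independent. The sum thus has conditional variance $O_p(T^3)$. By (A.10), the second term converges to $-h^2\mathcal I(\mu)/4$.

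The power bound follows from Le Cam's third lemma and the Neyman–Pearson lemma. ∎

**Lemma 3.** *Let $T/n\to0$, $T^3/n\to\infty$ and $r^2=h\sqrt n\,T^{-3/2}$. There are a number $\beta'$ and a random zero-diagonal matrix $A$, with $\|A\|\to0$ and $s_n/(nr^2)\to1$ in probability, such that the following two laws of $(X,Y)$ are at total variation distance $o(1)$, uniformly over $\Omega\ge aI$.*

*(I) $Y=\beta(I-A)^{-1}X+W$, where $A$, $X$ and $W$ are independent and the rows of $W$ are i.i.d. $N(0,\Omega)$.*

*(II) Given $X$, the rows of $Y-\beta'X$ are i.i.d. $N(0,\Omega+r^2X'X/n)$.*

*If $T/n^{3/5}\to\infty$, one can also have $\|A\|_1\vee\|A\|_\infty\to0$ in probability.*

*Proof.* Adding independent noise cannot increase total variation, so it suffices to treat $\Omega=aI$. Rescale $Y$ so that $a=1$. Put $\tau=r/|\beta|$, which tends to zero.

**Step 1: a zero diagonal.** Let $\phi(K)=(I+K)^{-1}-I+K$. On $\{\|K\|\le0.15\}$, its power series shows that $\phi$ is $\frac12$-Lipschitz in both the operator and the Frobenius norm.

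For $\|G\|\le1/20$, the map
$$
d\mapsto\operatorname{diag}\{\phi(G+\operatorname{Diag}d)-G\}
$$
is therefore a contraction of $\{|d|_\infty\le1/10\}$, and it preserves $\{|d|_\infty\le2\|G\|\}$. Its fixed point $d=d(G)$ satisfies
$$
|d(G)-d(\tilde G)|\le3\|G-\tilde G\|_F,\qquad |d(G)|\le2\,\big|\operatorname{diag}\{(I+G)^{-1}-I\}\big| .
$$
The fixed-point equation says that
$$
A=I-(I+G+\operatorname{Diag}d)^{-1}
$$
has zero diagonal. For this network, $\Gamma=G+\operatorname{Diag}d$ and $\|A\|\le4\|G\|$. If $\|G\|>1/20$, set $A=0$.

Suppose $G$ has zero diagonal and independent rows $g_i'$ with $\mathbb Eg_ig_i'\le(\tau^2/n)I$. By the Schur complement formula, the $i$th diagonal entry of $(I+G)^{-1}$ is $1/(1-q_i)$, with $q_i=g_i'(I+G_{-i})^{-1}c_i$. Here $c_i$ is column $i$, and index $i$ is deleted throughout. Row $i$ is independent of $(G_{-i},c_i)$, so $\mathbb E[q_i^2;\|G_{-i}\|\le1/20]\le2\tau^4/n$. Hence
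$$
\mathbb E\big[|d(G)|^2;\ \|G\|\le1/20\big]\le C\tau^4 . \tag{A.11}
$$

**Step 2: Gaussian rows.** Let the off-diagonal entries of $G$ be i.i.d. $N(0,\tau^2/n)$. Then $\Pr(\|G\|>3\tau)\le e^{-n/2}$, and $s_n/(nr^2)\to1$ in probability.

Define $\tilde d(G)$ in three stages: project $G$ in Frobenius norm onto $\{\|\cdot\|\le1/20\}$, apply $d$, and project onto the Euclidean unit ball. This map is 3-Lipschitz and commutes with relabeling. By (A.11), $\tilde d=d$ with probability tending to one, and $\mathbb E|\tilde d|^2\le C\tau^4$. By symmetry, $\mathbb E\tilde d=\bar d\,\mathbf 1$ for a scalar $\bar d$. Set $\beta'=\beta(1+\bar d)$. With probability tending to one, under (I),
$$
Y=\beta'X+\beta GX+\psi+W,\qquad \psi=\beta\operatorname{Diag}(\tilde d-\bar d\,\mathbf 1)X .
$$

We show that $\psi$ can be dropped. Condition on $\mathcal G=\sigma(X,GX)$. Then $G$ is Gaussian with covariance at most $(\tau^2/n)I$. Let $\bar t=\max_i|x_i|^2$, which is $O_p(T)$ since $T\gg\log n$. We have $\|\psi\|_F^2\le C\bar t$, and $\psi$ is $C\sqrt{\bar t}$-Lipschitz in $G$.

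Let $\tilde\psi$ be a conditionally independent copy of $\psi$. Two applications of Gaussian concentration bound the conditional $\chi^2$ divergence between $\psi+W$ and $W$:
$$
1+\chi^2=\mathbb E\big[e^{\langle\psi,\tilde\psi\rangle}\mid\mathcal G\big]\le\exp\big\{\|\mathbb E(\psi\mid\mathcal G)\|_F^2+C\bar t^{\,2}\tau^2/n\big\}.
$$
The second term in the exponent is $O_p(\sqrt{T/n})$.

For the first term, note that given $X$, observing $GX$ means observing an orthogonal projection $\Pi$ of the vector of off-diagonal entries. By rotation invariance of $X$, we have $\mathbb E\Pi=\frac{T}{n-1}I$. Conditioning replaces the $k$th Hermite coefficient tensor $u_k$ of each coordinate of $\tilde d$ by $\Pi^{\otimes k}u_k$. For $k\ge1$,
$$
\|\Pi^{\otimes k}u_k\|^2\le\langle u_k,(\Pi\otimes I^{\otimes(k-1)})u_k\rangle .
$$
Averaging over $X$ gives
$$
\mathbb E\,|\mathbb E(\tilde d\mid\mathcal G)-\mathbb E\tilde d|^2\le\frac T{n-1}\,\mathbb E|\tilde d|^2 .
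$$
So $\|\mathbb E(\psi\mid\mathcal G)\|_F^2=O_p(T^2\tau^4/n)=o_p(1)$, and $\psi$ can be dropped.

Given $X$, the rows of $\beta GX+W$ are independent $N(0,\,I+r^2(X'X-x_ix_i')/n)$. Their total Kullback–Leibler divergence from (II) is at most $Cr^4\sum_i|x_i|^4/n^2=O_p(1/T)$. This proves the first claim.

**Step 3: sparse rows.** Now let $T/n^{3/5}\to\infty$ and $\ell=\lceil n^{2/5}\rceil$. Take independent rows $g_i=\varrho_i\omega_i$. The radius $\varrho_i$ is distributed as the norm of a row in Step 2, conditioned to be at most $2\tau$. The independent direction $\omega_i$ has entries $\pm\ell^{-1/2}$, with random signs, at $\ell$ uniformly chosen off-diagonal positions.

Again $s_n/(nr^2)\to1$ in probability. With probability tending to one, every column has at most $2\ell$ nonzero entries. Then $\|G\|_1\vee\|G\|_\infty\le4\tau\sqrt\ell\to0$, and consequently $\|A\|_1\vee\|A\|_\infty\to0$. By (A.11), $\|\operatorname{Diag}(d)X\|_F^2=O_p(T\tau^4)=O_p(n/T^2)=o_p(1)$. This term can thus be dropped, and we take $\beta'=\beta$.

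It remains to replace each $\omega_i$ by a uniform direction. Removing the truncation of the radii then costs $O(ne^{-cn})$ and gives the Gaussian rows of Step 2.

Given $X$, let $L_1$ and $L_2$ be the densities of one row of $\beta GX+W$ relative to $\mathsf Q=N(0,I_T)$, for sparse and uniform directions respectively. For two row vectors $g$ and $\tilde g$, let $u=\beta^2|g||\tilde g|\le4r^2$, and let $t$ be the inner product of their directions. Then
$$
\mathbb E_X\exp(\beta^2g'XX'\tilde g)=\mathcal K_u(t):=(1-u-ut)^{-T/2}(1+u-ut)^{-T/2}.
$$
Let $t_1$ be the inner product of two independent sparse directions. If at least one direction is uniform, the inner product has a common law, that of $t_2$ say. Therefore
$$
\mathbb E_X\int(L_1-L_2)^2\,d\mathsf Q=\mathbb E\mathcal K_u(t_1)-\mathbb E\mathcal K_u(t_2).
$$
Both $t_1$ and $t_2$ are symmetric with variance $1/(n-1)$, and $\mathcal K_u$ has nonnegative Taylor coefficients. The terms of degree below four cancel. Since $Tr^4\to0$, the difference is at most
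$$
C(Tr^2)^4\,\mathbb E\big[t_1^4\,e^{CTr^2|t_1|}\big].
$$
Let $O$ be the overlap of the two supports. Then $|t_1|\le O/\ell$ and $\Pr(O\ge k)\le\{\ell^2/(n-1)\}^k/k!$. Also $Tr^2/\ell\to0$. The bound is thus at most $C(n/T)^2/(\ell^2n)=o(1/n)$.

To pass to Hellinger distance, use
$$
(\sqrt{L_1}-\sqrt{L_2})^2\le2(L_1-L_2)^2+1_{\{L_2<1/2\}} .
$$
Up to an $L^1(\mathsf Q)$ error of $O(e^{-cn})$, $L_2$ is the density of $N(0,I+\Sigma)$ with $\Sigma=r^2(X'X-x_ix_i')/n$. Outside an event of exponentially small probability, $\|\Sigma\|_F^2\le CTr^4\le Cn^{-1/5}$. The logarithm of this Gaussian density is a quadratic polynomial whose $L^{20}(\mathsf Q)$ norm is $O(\|\Sigma\|_F)$. Markov's inequality gives $\mathbb E_X\mathsf Q(L_2<1/2)=O(n^{-2})$.

The expected squared Hellinger distance is therefore $o(1/n)$ per row. The rows are independent given $X$, so the total is $o(1)$. ∎

### A.5 Proofs of Theorems 3 and 4

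*Proof of Theorem 3.* First let $\mu$ be regular. Draw $\Omega$ as in Lemma 2 and, independently, $A$ as in Lemma 3. Put $\theta=r^2/\sqrt n=hT^{-3/2}$.

From a pair $(X,\Omega')$, generate $Y$ so that the rows of $Y-\beta'X$ are i.i.d. $N(0,\Omega'+r^2I)$. Use an arbitrary rule if this matrix is not positive definite.

- If $\Omega'=\Omega$, the result is a mixture of null models. With probability tending to one, their covariance lies between $aI$ and $bI$.
- If $\Omega'=\Omega+\theta\Xi$, the result is law (II), mixed over $\Omega$.

A valid test thus induces a test of asymptotic level $\alpha$ in Lemma 2. By Lemma 3, its power under law (I), averaged over $(A,\Omega)$, has limit superior at most (1.2).

Law (I) is model (1.1) with $\mathcal E=(I-A)W$. When $\|A\|\to0$ and $aI\le\Omega\le bI$, these errors satisfy Assumption 4, and $\|\mathcal E'\mathcal E/n-\Omega\|\to0$ in probability.

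For general $\mu$, take regular $\mu_k$ whose densities converge to that of $\mu$ in $L^3$. For each $k$, the prior gives probability tending to one to the pairs $(A,\Omega)$ such that:

- $\|A\|\le1/k$ and $|h_n-h|\le1/k$;
- $aI\le\Omega\le bI$;
- the spectrum of $\Omega$ is within Lévy distance $1/k$ of $\mu_k$.

For large $n$, one such pair has power at most $\Phi(h\sqrt{\mathcal I(\mu_k)/2}-z_{1-\alpha})+1/k$. Let $k$ increase slowly with $n$. For the last statement, use the sparse prior and add $\|A\|_1\vee\|A\|_\infty\le1/k$ to the list. ∎

*Proof of Theorem 4.* Let the first $n_1=\lfloor n/2\rfloor$ individuals have no peers and errors $N(0,aI)$. Their outcome matrix is $\sigma\tilde X$, where $\sigma^2=\beta^2+a$ and $\tilde X$ is standard Gaussian.

Give the other $n_2=n-n_1$ individuals errors $N(0,\Omega)$, with $\Omega$ drawn as in Lemma 2 for a fixed regular law. Give them i.i.d. $N(0,\tau^2/n_1)$ links to the first group only, where $\tau^2=s_n^*/(\beta^2n_2)$. Then $\Gamma=A$ and $s_n/s_n^*\to1$ in probability. For small $c$, we have $\tau^2\sigma^2<(b-b')/2$, and $\|A\|\le1/2$ with probability tending to one.

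Given the first group and all covariates, the vectors $y_i-\beta x_i$ in the second group are i.i.d.
$$
N(0,\ \Omega+\tau^2\sigma^2\tilde X'\tilde X/n_1).
$$
Apply Lemma 2 to $\tilde X$, with $\theta=\tau^2\sigma^2/\sqrt{n_1}=o(T^{-3/2})$. As above, the average power has limit superior at most $\alpha$. The comparison null has covariance $aI$ in the first group and $\Omega+\tau^2\sigma^2I$ in the second. Select a realization of $(A,\Omega)$ as before. ∎

### A.6 Several covariates

The rule (2.2) is invariant to rescaling the auxiliary index. In Section A.1, the conditioning fixes $\hat\beta$, so the upper bound on size is unchanged.

In Section A.3, let $X$ be the standardized true index $x_{it}'\beta$. Step 2 applies to each covariate. It gives $\hat\beta=c_*\beta+\delta$ with $|\delta|\lesssim(nT)^{-1/2}$, and the same bound on $N_3$. Here $c_*=\operatorname{tr}(J'JH)/\operatorname{tr}(J'J)\ge1/2$, because $\|A\|<1$ implies $w'Hw\ge|w|^2/2$.

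After rescaling, the use of the estimated index changes $\hat\sigma^2$ by $\lesssim(nT)^{-1/2}$. It changes $\Delta$ by $\lesssim\sqrt T$ in Frobenius norm, and hence $\operatorname{tr}(F\Delta)$ by $\lesssim T$. Both changes are negligible in (A.8).

In Theorems 3 and 4, the Gaussian covariate components uncorrelated with the index are independent noise under both hypotheses. ∎
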